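# Multi-Step mSAM: The Linearized Flatness Ordering Holds up to Three Ascent Steps and Fails at Four

Claude

*Autonomous unpublished manuscript*

## Abstract

Micro-batch SAM (mSAM) splits each mini-batch into $m$ shards and runs Sharpness-Aware Minimization (SAM) on each shard separately. Behdin et al. argued from linear stability that this selects minima at least as flat as those of SAM, and suggested that the conclusion extends to other compositional updates. We determine how far it extends for SAM with $k$ ascent steps. We use their model: linearized gradients, unnormalized ascent, positive semidefinite per-example Hessians and uniformly sampled mini-batches. Under their criterion, which bounds the mean Jacobian, the ordering holds for every dataset when $k\le3$. For every $k\ge4$ and $m\ge2$, there is a problem on which mSAM converges in mean square while SAM, from a suitable starting point, diverges along every sequence of mini-batches. For fixed batch size, the worst reversal on $n$ examples has order $n^{(k-3)/(k+1)}$. More generally, $r$ chosen values of $m$ can be more stable than all the others by an unbounded factor if and only if $k\ge2r+2$. The threshold comes from a Jensen-type inequality for the spectral norm of matrix moments, which holds up to exponent four and no further.

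## 1 Introduction

An over-parameterized network has many minima, and the optimizer decides which one is found. SAM [2] favors flat minima by evaluating the gradient after an ascent step. Its update is a nonlinear function of the mini-batch, so it changes when the batch is split into shards that are perturbed separately. The resulting method, mSAM, often generalizes better [1, 2, 3].

Behdin et al. [1] explain this through linear stability. They show that splitting the batch adds a positive semidefinite (PSD) term to the mean Jacobian of the update, and deduce that mSAM tolerates no more sharpness than SAM. They propose extending this theory to other updates built by composing gradients.

The most direct such update is SAM with $k$ ascent steps, whose Jacobian is a polynomial of degree $k+1$ in the shard Hessian. The argument of [1] amounts to operator convexity of the square, and it breaks down at $k=2$. We show that the conclusion nevertheless survives for $k=2$ and $k=3$. At $k=4$ it fails by an unbounded factor, whose order we determine.

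**Related Work:** Multi-step ascent is studied in [2, 3, 5, 6]. Luo et al. [4] analyze the shard size of one-step SAM through stochastic differential equations. The stability framework is due to Wu et al. [7]. Mulayoff and Michaeli [8] prove that the mean-square stability threshold of SGD is monotone in the batch size, and [9, 10] give stability bounds for one-step SAM. The closest result to ours remains Theorems 3.1 and 3.2 of [1], which treat $k=1$.

For scalars, convex moments of a sample mean do not increase with the sample size [12]. For matrices, powers $p\ge1$ have this property in the Loewner order only when $p\le2$, the range of operator convexity [11]. Trace moments of PSD sums are studied in [13]. We are not aware of an earlier result that identifies the exponent four for the spectral norm. Our proofs use standard facts on operator convex functions [11] and the Hoeffding decomposition [14].

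**Our Contributions:** All results concern the linearized, unnormalized model of Section 2.

- For $k\le3$, the norm of the mean Jacobian is nondecreasing in $m$, for all radii and all datasets (Theorem 3.2).
- For $k\ge4$, the ordering can be reversed in the iterates themselves. For $k\ge2r+2$, any $r$ values of $m$ can be made the only stable ones (Theorem 3.3).
- For fixed batch size, we give matching upper and lower bounds in $n$ on these reversals (Theorems 3.4 and 3.5). If the variance of the Jacobian is also part of the criterion, unbounded reversals begin at $k=2$.

| Ascent steps | Mean criterion, $\Lambda(1)/\Lambda(m)$ | Mean–variance criterion, $\Gamma(1)/\Gamma(m)$ | Edge sharpness, $\sigma_m/\sigma_1$ |
|---|---|---|---|
| $k=1$ | $1$, as in [1] | $\Theta(1)$ | $1$ |
| $k=2,3$ | $1$ | $\Theta(n^{(k-1)/(2k+2)})$ | $1$ |
| $k\ge4$ | $\Theta(n^{(k-3)/(k+1)})$ | $\Theta(n^{(k-1)/(2k+2)})$ | $\Theta(n^{(k-3)/(k+1)^2})$ |

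*Table 1: Suprema over datasets of size $n$, for fixed batch size, radii and $m\ge2$. A value above one is a reversal of the ordering. The quantities are defined in Sections 2 and 3.3.*

## 2 Algorithm

As in [1], we place the minimum at $0$ and linearize the gradient of example $i$ as $H_iw$, where $H_i$ is PSD. A *dataset* is a list $H_1,\dots,H_n$ of PSD matrices of any common dimension, not all zero. For $T\subseteq[n]$, let $H_T$ be the average of the $H_i$ over $T$, and let $M=H_{[n]}$. We write
$$X_b=H_T,\qquad T\text{ a uniformly random subset of }[n]\text{ of size }b.$$
The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm.

Fix a batch size $B\le n$, a divisor $m$ of $B$, a learning rate $\eta>0$ and radii $\rho_1,\dots,\rho_k>0$, with $k\ge1$. Each iteration draws a fresh uniform mini-batch $S$ of size $B$ and splits it uniformly into shards $S_1,\dots,S_m$ of equal size. On a shard $T$, the method starts at $u_0=w$, takes the ascent steps
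$$u_i=u_{i-1}+\rho_iH_Tu_{i-1},\qquad i=1,\dots,k,$$
and returns the gradient $H_Tu_k$. Averaging over the shards gives
$$w_{t+1}=(I-\eta J)w_t,\qquad J=\frac1m\sum_{j=1}^m\varphi(H_{S_j}),\qquad \varphi(x)=x\prod_{i=1}^k(1+\rho_ix). \tag{1}$$
The case $m=1$ is $k$-step SAM, and the case $k=1$ is the method analyzed in [1].

Let $J_m^*=\mathbb EJ=\mathbb E\varphi(X_{B/m})$ and $\Sigma_m=\mathbb E(J-J_m^*)^2$. Define
$$\Lambda(m)=\|J_m^*\|,\qquad \Gamma(m)=\max\{\Lambda(m)/2,\ \|\Sigma_m\|^{1/2}\}.$$
Two stability criteria appear in [1, Section 3.1].

- The **mean–variance criterion** is $\eta\Gamma(m)\le1$. It comes from [7] and is necessary for $\mathbb E\|w_{t+1}\|^2\le\|w_t\|^2$ to hold at every $w_t$.
- The **mean criterion** is $\alpha\Lambda(m)\le1$, with a constant $\alpha>0$ shared by all methods. It is obtained in [1] from an alignment assumption and is the criterion used in the proofs there. For $\alpha=\eta/2$, it says exactly that $\mathbb Ew_t$ stays bounded from every starting point.

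## 3 Limits of the Flatness Ordering

For $k=1$, the proof in [1] rests on $J_m^*\succeq J_1^*$. To see that this fails for $k=2$, take $n=B=2$ and a standard example from [11]:
$$H_1=s\begin{pmatrix}1&1\\1&1\end{pmatrix},\quad H_2=s\begin{pmatrix}3&1\\1&1\end{pmatrix},\quad J_2^*-J_1^*=\rho_1\rho_2s^3\begin{pmatrix}6&1\\1&0\end{pmatrix}+O(s^2).$$
The difference is indefinite for large $s$. We therefore compare norms directly. Proofs are collected in Appendix A.

### 3.1 Analysis of Matrix Moments

The first lemma gains two degrees over operator convexity. The price is one term in which a matrix is replaced by its norm.

**Lemma 3.1.** *Let $1\le b<c\le n$ satisfy $1/b-1/c\ge1/n$, and put $\theta=\frac{b(n-c)}{c(n-b)}$. If $g:[0,\infty)\to[0,\infty)$ is operator convex, then*
$$\mathbb E[X_c^2g(X_c)]\preceq\theta\,\mathbb E[X_b^2g(X_b)]+(1-\theta)\,\|\mathbb Eg(X_b)\|\,\mathbb E[X_b^2].$$

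Those two degrees are all that can be gained.

**Theorem 3.1.** *Fix integers $1\le b<c$ and a real $p\ge1$. If $p\le4$, then*
$$\|\mathbb EX_c^p\|\le\|\mathbb EX_b^p\|$$
*for every dataset with $n\ge\max\{c,\,bc/(c-b)\}$. If $p>4$, the ratio of the left side to the right side is unbounded over such datasets.*

Above exponent four, one sample size does not control the others. Several sample sizes together do, and each additional one gives two more degrees.

**Lemma 3.2.** *Let $b_1,\dots,b_r\in[B]$ be distinct, with $r\ge1$, and let $q$ be an integer with $1\le q\le2r+2$. There is a constant $C=C(B,q)$ such that, for every dataset with $n\ge B$ and every $b\in[B]$,*
$$\|\mathbb EX_b^q\|\le C\max_l\|\mathbb EX_{b_l}^q\|.$$

### 3.2 Application to Multi-Step SAM and mSAM

We begin with the positive result.

**Theorem 3.2.** *Let $k\le3$. For every dataset and all divisors $m<m'$ of $B$,*
$$\|M\|\le\Lambda(m)\le\Lambda(m').$$
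*Hence, under the mean criterion, instability of SGD implies instability of SAM, and instability with $m$ shards implies instability with $m'$ shards.*

In the rest of this subsection, $R$ is a nonempty proper subset of the divisors of $B$, and $r=|R|$. The counterexample works for arbitrary hyper-parameters.

**Theorem 3.3.** *Fix $B$, $R$, $k$, $\eta$, the radii and $\delta\in(0,1)$. For all sufficiently large $n$, there is a dataset in dimension $1+(r+1)n$ with the following properties.*

*(a) For every $m\in R$ and every $w_0$, we have $\mathbb E\|w_t\|^2\le\delta^t\|w_0\|^2$.*

*(b) If $k\ge r+1$, then $\eta\Gamma(m)\ge1/\delta$ for every divisor $m\notin R$.*

*(c) If $k\ge2r+2$, then for every divisor $m\notin R$ there is a unit vector $w_0$ with $\|\mathbb Ew_t\|\ge\delta^{-t}$.*

*(d) If $k\ge2r+2$ and $1\notin R$, there is a unit vector $w_0$ from which SAM satisfies $\|w_t\|\ge\delta^{-t}$ for every sequence of mini-batches.*

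With $R=\{m\}$, $m\ge2$ and $k=4$, mSAM converges at any prescribed linear rate to a minimum from which SAM escapes at any prescribed rate.

To treat $\Gamma$, we relate it to a single moment. That moment has twice the degree of $\varphi$, which is why the threshold in (b) is lower.

**Lemma 3.3.** *With $N=\|\mathbb E\varphi(X_{B/m})^2\|$, we have $4^{-B-1}N\le\Gamma(m)^2\le N$.*

The next theorem shows that both thresholds on $k$ are optimal, and gives the size of the worst reversal. We write $x_+=\max\{x,0\}$.

**Theorem 3.4.** *Fix $B$, $R$, $k$, the radii and a divisor $m'\notin R$ of $B$. Taking suprema over datasets of size $n\ge B$,*
$$\sup\frac{\Lambda(m')}{\max_{m\in R}\Lambda(m)}=\Theta\!\left(n^{\frac{(k-2r-1)_+}{k+1}}\right),\qquad 
\sup\frac{\Gamma(m')}{\max_{m\in R}\Gamma(m)}=\Theta\!\left(n^{\frac{(k-r)_+}{2k+2}}\right).$$
*The implied constants depend only on $B$, $k$ and the radii.*

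### 3.3 Implications for Sharpness

To compare methods at their edges of stability, we scale a dataset to $sH_1,\dots,sH_n$ and write $\Lambda(m;s)$ for the resulting value of $\Lambda(m)$. The polynomial $\varphi$ has nonnegative coefficients and no constant term, so
$$\Lambda(m;us)\le u\,\Lambda(m;s)\qquad(0\le u\le1). \tag{2}$$
Thus $\Lambda(m;s)$ increases continuously and strictly from $0$ to $\infty$, and a unique $s_m$ satisfies $\alpha\Lambda(m;s_m)=1$. The *edge sharpness* $\sigma_m=s_m\|M\|$ is the largest sharpness in this family that passes the mean criterion. For SGD it equals $1/\alpha$.

**Theorem 3.5.** *(a) If $k\le3$, then $1/\alpha\ge\sigma_m\ge\sigma_{m'}$ for every dataset and all divisors $m<m'$ of $B$.*

*(b) If $k\ge4$ and $m\ge2$ divides $B$, the supremum of $\sigma_m/\sigma_1$ over datasets of size $n\ge B$ is $\Theta\big(n^{(k-3)/(k+1)^2}\big)$. The implied constants depend only on $B$, $k$, $\alpha$ and the radii.*

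From four ascent steps onward, mSAM can therefore tolerate arbitrarily more sharpness than SAM on the same family of minima.

## 4 A Closer Look at the Counterexample

One construction gives all our lower bounds. Fix distinct $b_1,\dots,b_r\in[B]$ and parameters $x>0$, $0<\varepsilon\le x/(4B)$ and $L>0$. Take an orthonormal basis consisting of a vector $v$ and vectors $e_{a,l}$ for $a\in[n]$ and $0\le l\le r$. Write $y\circ z=yz^\top+zy^\top$, and set
$$A_i=v\circ e_{i,0}+\sum_{a=1}^n\sum_{l=1}^r\big(1-b_l\mathbf 1\{a=i\}\big)\,e_{a,l-1}\circ e_{a,l},$$
$$H_i=xI+\varepsilon A_i+L\,e_{i,r}e_{i,r}^\top. \tag{3}$$
Every absolute row sum of $A_i$ is at most $2B$. Hence $\|A_i\|\le2B$, and $H_i$ is positive definite.

View $H_T$ as a weighted graph, with $|T|=b$. Each $a\in T$ has a path
$$v,\ e_{a,0},\ e_{a,1},\ \dots,\ e_{a,r}.$$
The first edge has weight $\varepsilon/b$, and the edge from $e_{a,l-1}$ to $e_{a,l}$ has weight $\varepsilon(1-b_l/b)$. The endpoint carries an extra loop of weight $L/b$. The paths with $a\notin T$ are disconnected from $v$ and have no extra loop.

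When $b=b_l$, one edge of each path with $a\in T$ vanishes. The large curvature is then confined to coordinates that a shard rarely selects. For any other $b$, a walk from $v$ reaches a large loop and returns in $2r+2$ steps, and every further step can contribute a factor of order $L$.

**Lemma 4.1.** *The dataset (3) has the following properties.*

*(a) If $b\in\{b_1,\dots,b_r\}$ and $f\ge0$ is continuous on $[0,\infty)$, then*
$$\|\mathbb Ef(X_b)\|\le\max_{|y-x|\le2B\varepsilon}f(y)+\frac Bn\max_{0\le y\le2x+L}f(y).$$

*(b) Let $b\in[B]\setminus\{b_1,\dots,b_r\}$, and let $f$ be a polynomial of degree $p>2r+2$ with positive leading coefficient. Then $v^\top f(H_T)v=P(L)$ for every $T$ of size $b$. Here $P$ is a polynomial of degree $p-2r-2$ with positive leading coefficient, and it does not depend on $n$ or $T$.*

## 5 Discussion

In the linearized model, the flatness ordering of [1] extends to exactly three ascent steps. The failure at four requires noncommuting Hessians, since for commuting ones Jensen's inequality orders $\Lambda$ for every $k$.

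The results also cover the unnormalized form of the variant in [5], which averages the gradients at all $k$ ascent points. With equal radii $\rho$ and $z=1+\rho x$, that variant has $\varphi=(z^{k+1}-z)/(k\rho)$. This is again a polynomial in $x$ of degree $k+1$ with positive coefficients and no constant term. It has a critical point at $z=(k+1)^{-1/k}<1$, where its higher Taylor coefficients are positive. These are the properties that our proofs use.

Our lower bounds are worst-case statements. They use Hessians of high rank and may need very large $n$, and we have not optimized the dependence on $B$. The counterexample is not required to satisfy the alignment assumption of [1]. Theorem 3.2 concerns the mean criterion and makes no claim about the exact mean-square threshold. Normalized ascent and Hessians of bounded rank remain to be studied.

## References

[1] K. Behdin, Q. Song, A. Gupta, S. Keerthi, A. Acharya, B. Ocejo, G. Dexter, R. Khanna, D. Durfee, R. Mazumder. mSAM: Micro-batch-averaged sharpness-aware minimization. arXiv:2302.09693, 2023.

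[2] P. Foret, A. Kleiner, H. Mobahi, B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. ICLR, 2021.

[3] M. Andriushchenko, N. Flammarion. Towards understanding sharpness-aware minimization. ICML, 2022.

[4] H. Luo, M. Harandi, D. Phung, T. Le. Unveiling m-sharpness through the structure of stochastic gradient noise. NeurIPS, 2025.

[5] H. Kim, J. Park, Y. Choi, W. Lee, J. Lee. Exploring the effect of multi-step ascent in sharpness-aware minimization. arXiv:2302.10181, 2023.

[6] J. Chen, Z. Zhou. Revisiting sharpness-aware minimization: A more faithful and effective implementation. arXiv:2603.10048, 2026.

[7] L. Wu, C. Ma, W. E. How SGD selects the global minima in over-parameterized learning: A dynamical stability perspective. NeurIPS, 2018.

[8] R. Mulayoff, T. Michaeli. Exact mean square linear stability analysis for SGD. COLT, 2024.

[9] W.-K. Chang, R. Khanna. A unified stability analysis of SAM vs SGD: Role of data coherence and emergence of simplicity bias. NeurIPS, 2025.

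[10] J. Deng, J. Pang. On the implicit flatness bias of sharpness-aware minimization: A linear stability analysis with quantitative hyperparameter bounds. arXiv:2608.03197, 2026.

[11] R. Bhatia. *Matrix Analysis*, Chapter V. Springer, 1997.

[12] A. W. Marshall, F. Proschan. An inequality for convex functions involving majorization. J. Math. Anal. Appl. 12, 1965.

[13] M. Boedihardjo. Maximum moments of sum of independent random matrices. arXiv:1510.01623, 2015.

[14] W. Hoeffding. A class of statistics with asymptotically normal distribution. Ann. Math. Statist. 19, 1948.

## A Proofs of the Results in Sections 3 and 4

We use four elementary facts.

**(F1)** On $[0,\infty)$, the power $y^p$ is operator convex for $1\le p\le2$. It is operator monotone and operator concave for $0\le p\le1$ [11].

**(F2)** For a random PSD matrix $X$ and a unit vector $v$, averaging spectral measures gives a probability measure $\mu$ on $[0,\infty)$ with $\mathbb E\,v^\top f(X)v=\int f\,d\mu$ for all $f$. Scalar inequalities such as Jensen's therefore apply. In particular, $\|\mathbb EX^p\|^{1/p}$ is nondecreasing in $p>0$.

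**(F3)** Let $y_1,\dots,y_N$ be vectors with mean $\bar y$, where $N\ge2$. The mean $\hat y$ of a uniform subset of size $j$ satisfies
$$\mathbb E\|\hat y-\bar y\|^2=\frac{N-j}{jN(N-1)}\sum_i\|y_i-\bar y\|^2.$$

**(F4)** For $b\le B$ and $q\ge1$, we have $\max_i\|H_i\|^q\le B^qn\,\|\mathbb EX_b^q\|$. Indeed, let $u$ be a top unit eigenvector of $H_i$. With probability at least $1/n$ the sample contains $i$, and then $u^\top X_b^qu\ge(u^\top X_bu)^q\ge(\|H_i\|/B)^q$.

**Proof of Lemma 3.1.** Draw a uniform subset $S$ of size $c$, and a uniform subset $T\subset S$ of size $b$. Put $Z=H_S$ and $X=H_T$. Given $T$, the set $S\setminus T$ is uniform among the subsets of $T^c$ of size $c-b$. Hence
$$\mathbb E[X\mid S]=Z,\qquad \mathbb E[Z\mid T]=\theta X+(1-\theta)M,\qquad 1-\theta=\frac{n(c-b)}{c(n-b)}. \tag{4}$$
Fix a vector $v$, and let $G=g(X)$ and $\gamma=\|\mathbb EG\|$. Operator convexity gives $g(Z)\preceq\mathbb E[G\mid S]$, so
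$$\mathbb E\,v^\top Zg(Z)Zv\le\mathbb E\|G^{1/2}Zv\|^2.$$
We condition on $T$ and split the right side into a squared mean and a variance. By (4) and convexity, the squared mean has expectation at most
$$\theta\,\mathbb E\,v^\top XGXv+(1-\theta)\gamma\|Mv\|^2. \tag{5}$$

The variance vanishes if $c=n$. Otherwise, by (F3), it equals
$$\kappa\sum_{i\notin T}\|G^{1/2}(H_i-H_{T^c})v\|^2,\qquad 
\kappa=\frac{(c-b)(n-c)}{c^2(n-b)(n-b-1)}\le\frac{c-b}{c^2(n-b)}.$$
The sum can only increase if we replace $H_{T^c}$ by $M$ and then extend it to all $i\in[n]$. After these changes, only $G$ is random. Using (F3) again, the expected variance is at most
$$\kappa\gamma\sum_{i=1}^n\|(H_i-M)v\|^2
\le(1-\theta)\gamma\,\frac{b(n-1)}{c(n-b)}\,\mathbb E\|(X-M)v\|^2. \tag{6}$$
The hypothesis $1/b-1/c\ge1/n$ is equivalent to $bn\le c(n-b)$, so the fraction in (6) is at most one. Adding (5) and (6), and using $\|Mv\|^2+\mathbb E\|(X-M)v\|^2=\mathbb E\|Xv\|^2$, proves the lemma. ∎

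**Proof of Lemma 4.1.** (a) Let $|T|=b=b_l$, and let $\Pi_T$ be the projection onto the span of the $e_{a,j}$ with $a\in T$ and $j\ge l$. The edges that join these coordinates to the others have weight $\varepsilon(1-b_l/b)=0$. So $\Pi_T$ commutes with $H_T$.

The kernel of $\Pi_T$ contains none of the extra loops, so the spectrum of $H_T$ there lies within $2B\varepsilon$ of $x$. On the range of $\Pi_T$, the spectrum lies in $[0,2x+L]$. The claim follows from $\mathbb E\Pi_T\preceq(b/n)I$.

(b) The component of $v$ consists of $b$ identical paths, whose weights do not depend on $n$ or $T$. Expand $v^\top H_T^qv$ as a sum over closed walks of length $q$ from $v$. A walk that uses an extra loop spends at least $2r+2$ steps travelling to it and back. So the sum does not depend on $L$ when $q\le2r+2$, and otherwise has degree at most $q-2r-2$ in $L$.

For $q>2r+2$, the top power comes only from walks that go straight to an endpoint, use its extra loop $q-2r-2$ times, and come straight back. Its coefficient is
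$$b\Big(\frac\varepsilon b\Big)^2\,b^{-(q-2r-2)}\prod_{l=1}^r\varepsilon^2\Big(1-\frac{b_l}b\Big)^2>0.$$
Summing over the monomials of $f$ completes the proof. ∎

**Proof of Theorem 3.1.** Couple $X$ and $Z$ as in (4), and let $\tau=\|\mathbb EX^p\|^{1/p}$. The assumption on $n$ gives $1/b-1/c\ge1/n$.

For $1\le p\le2$, (F1) and (4) give $\mathbb EZ^p\preceq\mathbb EX^p$.

For $2<p<3$, convexity of the squared norm and $\mathbb E[X\mid S]=Z$ give
$$\mathbb E\,v^\top Z^pv=\mathbb E\|Z^{(p-2)/2}Zv\|^2\le\mathbb E\,v^\top XZ^{p-2}Xv.$$
Since $M\preceq\tau I$, (F1) and (4) give $\mathbb E[Z^{p-2}\mid T]\preceq(\theta X+(1-\theta)\tau I)^{p-2}$. For a unit vector $v$, let $\mu$ be the measure in (F2). Then $\int y^p\,d\mu\le\tau^p$, and the inequalities of Hölder and Minkowski yield
$$\mathbb E\,v^\top Z^pv\le\int y^2\big(\theta y+(1-\theta)\tau\big)^{p-2}d\mu(y)\le\tau^p.$$

For $3\le p\le4$, apply Lemma 3.1 with $g(y)=y^{p-2}$. By (F2), $\|\mathbb EX^{p-2}\|\,\|\mathbb EX^2\|\le\tau^p$, which gives the claim.

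For $p>4$, use (3) with $B=c$, $r=1$, $b_1=b$, $x=1$, $\varepsilon=1/(4c)$ and $L=n^{1/p}$. Lemma 4.1(a) gives $\|\mathbb EX_b^p\|=O(1)$. Choose an integer $q>p$. For every $S$ of size $c$, Lemma 4.1(b) gives
$$v^\top H_S^pv\ge(2+L)^{p-q}\,v^\top H_S^qv=\Omega(L^{p-4}),$$
which tends to infinity with $n$. ∎

**Proof of Lemma 3.2.** Constants in this proof depend only on $B$ and $q$.

*Step 1: Reduction to independent samples.* Let $\widetilde X_b$ be the mean of $b$ draws with replacement. The draws are distinct except with probability at most $B^2/n$, and conditionally on being distinct their mean has the law of $X_b$. By (F4), for every $b\in[B]$,
$$\|\mathbb E\widetilde X_b^q-\mathbb EX_b^q\|\le\frac{B^2}n\max_i\|H_i\|^q\le B^{q+2}\max_l\|\mathbb EX_{b_l}^q\|.$$
By homogeneity, it now suffices to prove the following claim: if $\|\mathbb E\widetilde X_{b_l}^q\|\le1$ for all $l$, then $\|\mathbb E\widetilde X_b^q\|=O(1)$ for all $b\in[B]$.

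We use induction on $q$. The case $q=1$ is trivial, so let $q\ge2$. Write
$$\widetilde X_b=M+\frac{Y_1+\dots+Y_b}b,$$
with the $Y_i$ independent, identically distributed and centered. By (F2), $M^2+\mathbb EY_1^2/b_1=\mathbb E\widetilde X_{b_1}^2\preceq I$. Thus $\|M\|\le1$ and $\|\mathbb EY_1^2\|\le B$.

*Step 2: Orthogonal decomposition.* Write $q=2h+e$ with $e\in\{0,1\}$. Then $h+e\le r+1$. Let $W=I$ if $e=0$, and $W=(M+Y_1)^{1/2}$ if $e=1$. For a unit vector $v$, symmetry among the draws gives
$$\mathbb E\,v^\top\widetilde X_b^qv=\mathbb E\|F_b\|^2,\qquad F_b=W\widetilde X_b^hv.$$

Call the indices $e+1,\dots,b$ *free*, and let $E_i$ denote integration over $Y_i$. For a set $A$ of free indices, define
$$P_A=\prod_{i\in A}(1-E_i)\prod_{i\text{ free},\ i\notin A}E_i.$$
These are mutually orthogonal projections on $L^2$ that sum to the identity. With $A_j=\{e+1,\dots,e+j\}$, symmetry gives
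$$\mathbb E\|F_b\|^2=\sum_{j=0}^{b-e}\binom{b-e}j\,\mathbb E\|P_{A_j}F_b\|^2. \tag{7}$$

*Step 3: Dependence on $b$.* Put $t=1/b$, and expand $\widetilde X_b^h$ into words of length $h$ in $M$ and the $Y_i$. A word with $s$ letters of type $Y$ has coefficient $t^s$. The projection $P_{A_j}$ annihilates the corresponding term of $F_b$ unless two conditions hold: every index in $A_j$ occurs, and every other free index that occurs does so at least twice. In particular, only $j\le h$ contributes to (7).

Group the remaining words into classes, up to renaming of the free indices outside $A_j$. The terms in a class have the same image under $P_{A_j}$, and this image does not depend on $b$ apart from the coefficient $t^s$. A class with $z$ such indices has $s\ge j+2z$ and total coefficient
$$t^s\prod_{i=0}^{z-1}(b-e-j-i)=t^{s-z}\prod_{i=0}^{z-1}\big(1-(e+j+i)t\big).$$
This formula correctly gives zero when there are too few indices. Hence, whenever $b\ge e+j$,
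$$P_{A_j}F_b=f_j(1/b),\qquad f_j(t)=\sum_{s=j}^hc_{j,s}t^s,$$
where the random vectors $c_{j,s}$ do not depend on $b$.

The power $t^j$ arises only when $z=0$ and $s=j$. So $c_{j,j}$ is a sum of $O(1)$ vectors $WQv$, where $Q$ is a word that contains each $Y_i$ with $i\in A_j$ once and whose other letters are $M$. Integrating the independent factors from left to right gives
$$\mathbb E\|WQv\|^2\le\|\mathbb EW^2\|\,\|M\|^{2(h-j)}\,\|\mathbb EY_1^2\|^j\le B^j.$$
Thus $\|c_{j,j}\|_{L^2}=O(1)$.

*Step 4: Interpolation.* Suppose that $e+j\ge1$. The $b_l$ are distinct positive integers, so at least $r-(e+j-1)\ge h-j$ of them satisfy $b_l\ge e+j$. For these,
$$\|f_j(1/b_l)\|_{L^2}\le\|F_{b_l}\|_{L^2}\le1.$$
The $L^2$-valued polynomial $(f_j(t)-c_{j,j}t^j)/t^{j+1}$ is zero if $j=h$. Otherwise it has degree at most $h-j-1$ and is $O(1)$ at $h-j$ distinct points of $\{1,1/2,\dots,1/B\}$. By Lagrange interpolation it is $O(1)$ on $[0,1]$, and so is $f_j$.

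In the remaining case $e=j=0$, we have $P_\emptyset F_b=\mathbb E\widetilde X_b^hv$. This is $O(1)$ by the induction hypothesis, because $h<q$ and $\|\mathbb E\widetilde X_{b_l}^h\|\le1$ by (F2).

Every term of (7) is therefore $O(1)$, uniformly in $v$. ∎

**Proof of Theorem 3.2.** Since $\varphi(y)\ge y$ on $[0,\infty)$, we have $J_m^*\succeq M$. For the second inequality, put $b=B/m'$ and $c=B/m$. Then $1/b-1/c=(m'-m)/B\ge1/n$.

All roots of $\varphi$ are real and nonpositive. By Rolle's theorem, the same holds for $\varphi'$. Let $-s$ be the largest root of $\varphi'$. Then $\varphi'(y-s)$ has nonnegative coefficients and vanishes at $y=0$. As $\deg\varphi\le4$,
$$\psi(y):=\varphi(y-s)-\varphi(-s)=y^2g(y),\qquad g(y)=c_2+c_3y+c_4y^2,$$
with $c_2,c_3,c_4\ge0$. In particular, $g$ is operator convex.

Let $X=X_b+sI$, $Z=X_c+sI$ and $\tau=\|\mathbb EX^2\|^{1/2}$. Since $\|\mathbb EX\|\le\tau$, we have $\|\mathbb Eg(X)\|\le g(\tau)$. The function $y\mapsto\psi(\sqrt y)$ is convex, so (F2), applied at a top eigenvector of $\mathbb EX^2$, gives $\psi(\tau)\le\|\mathbb E\psi(X)\|$. Lemma 3.1 for the dataset $(H_i+sI)$ now yields
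$$\|\mathbb E\psi(Z)\|\le\theta\|\mathbb E\psi(X)\|+(1-\theta)g(\tau)\tau^2\le\|\mathbb E\psi(X)\|.$$
Adding $\varphi(-s)$ to both largest eigenvalues gives $\Lambda(m)\le\Lambda(m')$. ∎

**Proof of Lemma 3.3.** Let $b=B/m$. Operator convexity of the square gives
$$(J_m^*)^2+\Sigma_m=\mathbb EJ^2\preceq\mathbb E\varphi(X_b)^2,$$
which proves the upper bound.

Suppose that $n\ge2B$. Draw $m+1$ disjoint uniform shards, and put $U_j=\varphi(H_{S_j})-J_m^*$. Let $V=\mathbb EU_1^2$ and $K=\mathbb EU_1U_2$. The matrix $K$ is symmetric by exchangeability. From
$$0\preceq\mathbb E(U_1+\dots+U_{m+1})^2=(m+1)(V+mK)$$
we get $K\succeq-V/m$. Therefore $\Sigma_m=(V+(m-1)K)/m\succeq V/m^2$, and
$$N\le\Lambda(m)^2+\|V\|\le(4+m^2)\Gamma(m)^2\le4^{B+1}\Gamma(m)^2.$$

If $n<2B$, each subset $T$ of size $b$ has probability at least $4^{-B}$. Then $\|\varphi(H_T)\|\le4^B\Lambda(m)$, so $N\le4^B\Lambda(m)^2\le4^{B+1}\Gamma(m)^2$. ∎

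**Proof of Theorem 3.3.** Use (3) with $\{b_1,\dots,b_r\}=\{B/m:m\in R\}$. Choose the parameters in the following order.

1. Choose $x>0$ with $\eta\varphi(x)=1$.
2. Choose $\varepsilon\le x/(4B)$ so that $(1-\eta\varphi(y))^2\le\delta/2$ whenever $|y-x|\le2B\varepsilon$.
3. Choose $L$ large, as specified in (b) and (c) below. This choice does not depend on $n$.
4. Take any $n\ge B$ with $(B/n)(1+\eta\varphi(2x+L))^2\le\delta/2$.

(a) Let $m\in R$. Operator convexity of the square and Lemma 4.1(a) give
$$\mathbb E(I-\eta J)^2\preceq\mathbb E\big(I-\eta\varphi(X_{B/m})\big)^2\preceq\delta I.$$
The claim follows because the mini-batches are independent.

(b) If $k\ge r+1$, then $\deg\varphi^2>2r+2$. By Lemma 4.1(b), for each $m\notin R$, the quantity $\|\mathbb E\varphi(X_{B/m})^2\|$ tends to infinity with $L$, uniformly in $n$. By Lemma 3.3, we can choose $L$ so that $\eta\Gamma(m)\ge1/\delta$ for all these $m$.

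(c) If $k\ge2r+2$, then $\deg\varphi>2r+2$. By Lemma 4.1(b), we can also arrange that
$$\eta\,v^\top\varphi(H_T)v\ge1+1/\delta\qquad\text{whenever }|T|=B/m\text{ with }m\notin R. \tag{8}$$
Then $\eta\Lambda(m)\ge1+1/\delta$. Since $\mathbb Ew_t=(I-\eta J_m^*)^tw_0$, a top unit eigenvector of $J_m^*$ is a suitable $w_0$.

(d) If $1\notin R$, then $b_l<B$ for all $l$. So for every mini-batch $S$, the matrix $H_S-xI$ is entrywise nonnegative. The polynomial $y\mapsto\eta\varphi(x+y)-1$ has nonnegative coefficients, because $\eta\varphi(x)=1$. Hence $K_S=\eta\varphi(H_S)-I$ is entrywise nonnegative, and $v^\top K_Sv\ge1/\delta$ by (8).

Starting from $w_0=v$, the iterate $w_t$ equals $(-1)^t$ times a product of $t$ such matrices applied to $v$. Therefore $|v^\top w_t|\ge\delta^{-t}$. ∎

**Proof of Theorem 3.4.** Let $f(y)=\sum_{q=1}^pa_qy^q$, with all $a_q\ge0$ and $a_p>0$. Put $N_f(b)=\|\mathbb Ef(X_b)\|$, $q_0=2r+2$, $b'=B/m'$ and $\{b_1,\dots,b_r\}=\{B/m:m\in R\}$. We prove that
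$$\sup\frac{N_f(b')}{\max_lN_f(b_l)}=\Theta\big(n^{(1-q_0/p)_+}\big). \tag{9}$$
The choice $f=\varphi$ gives the first assertion. The choice $f=\varphi^2$, together with Lemma 3.3, gives the second.

For the upper bound, let $\tau_q=\max_l\|\mathbb EX_{b_l}^q\|^{1/q}$. If $q\le q_0$, Lemma 3.2 gives $\|\mathbb EX_{b'}^q\|=O(\tau_q^q)$. If $q>q_0$, then (F4), Lemma 3.2 and $\tau_{q_0}\le\tau_q$ give
$$\|\mathbb EX_{b'}^q\|\le\max_i\|H_i\|^{q-q_0}\,\|\mathbb EX_{b'}^{q_0}\|=O\big(n^{1-q_0/q}\,\tau_q^q\big).$$
Each $a_q\tau_q^q$ is at most $\max_lN_f(b_l)$. Summing over $q\le p$ proves the upper bound.

For the lower bound, identical Hessians give the ratio one. This suffices if $p\le q_0$ or if $n$ is bounded. Otherwise, use (3) with $x=1$, $\varepsilon=1/(4B)$ and $L=n^{1/p}$. Lemma 4.1 gives $N_f(b_l)=O(1)$ for all $l$, and $N_f(b')=\Omega(L^{p-q_0})$. This proves (9). ∎

**Proof of Theorem 3.5.** Part (a) follows by applying Theorem 3.2 to each scaled dataset.

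For (b), put $p=k+1$, $b=B/m$ and $\beta=(p-4)/p^2$, and write $\varphi(y)=\sum_{q=1}^pa_qy^q$. All the $a_q$ are positive, and $\sigma_m/\sigma_1=s_m/s_1$.

For the upper bound, rescale the dataset so that $s_m=1$. Then $\|\mathbb EX_b^q\|\le1/(\alpha a_q)$ for $1\le q\le p$, and (F4) gives $\max_i\|H_i\|=O(n^{1/p})$. Lemma 3.2 with $r=1$ now implies
$$\|\mathbb EX_B^q\|=O\big(n^{(q-4)_+/p}\big),\qquad 1\le q\le p.$$
Since $(q-4)_+/p\le q\beta$ in this range, $\Lambda(1;un^{-\beta})=O(u)$ for $0<u\le1$. Taking $u$ to be a small constant shows that $s_1=\Omega(n^{-\beta})$.

For the lower bound, bounded $n$ is again covered by identical Hessians. For large $n$, use (3) with $r=1$, $b_1=b$, $x=1$, $\varepsilon=1/(4B)$ and $L=n^{1/p}$. Lemma 4.1(a) gives $\Lambda(m;1)=O(1)$, so $s_m=\Omega(1)$ by (2). Lemma 4.1(b) gives
$$\frac1\alpha=\Lambda(1;s_1)\ge a_ps_1^p\,\mathbb E\,v^\top X_B^pv=\Omega\big(s_1^p\,n^{(p-4)/p}\big).$$
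Hence $s_1=O(n^{-\beta})$. As $\beta=(k-3)/(k+1)^2$, the proof is complete. ∎
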